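# Neighbors *vs* Dimension in the Periodic Kohonen S.O.M.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fort and Pagès attributed the poor quantization of the Kohonen S.O.M. in high dimension to the stabilization of the product grid by the neighborhood function. We determine how many neighbors this takes, for uniform stimuli on a $d$-dimensional torus and linear stability of the mean dynamics. Suppose every unit is symmetrically linked to $k$ of the $3^d-1$ surrounding units. On tori of even side, the least $k$ for which some such network stabilizes the grid is $(\frac19+o(1))d^2$ as $d\to\infty$. The lower bound allows weighted links of constant total strength, and it holds for arbitrary strengths with $\frac1{36}$ in place of $\frac19$. For translation invariant neighborhoods on large tori, the least number lies between $cd^3$ and $Cd^3\log d$.

## Introduction

The links that organize a Kohonen map can also hold it in a state that quantizes badly. Fort and Pagès [7] describe this for uniform stimuli. Without neighbors, the product of one-dimensional grids is unstable. With neighbors, they argue, it becomes stable, so the map does no better than a scalar quantizer. Their neighborhood has 8 units in the plane, hence $3^d-1$ in dimension $d$. We ask how far this number can be lowered.

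To remove edge effects, we take the unit set $I:=(\mathbb Z/p\mathbb Z)^d$, with $d\ge2$ and $n:=p^d$, and uniform stimuli on $(\mathbb R/p\mathbb Z)^d$. A neighborhood function is a symmetric $\sigma:I\times I\to[0,1]$ with $\sigma(i,i)=1$.

- The *neighbors* of $i$ are the units $j\ne i$ with $\sigma(i,j)>0$. The *total strength* of $i$ is $M_i:=\sum_j\sigma(i,j)$.
- $\sigma$ has *range* $r$ if neighbors satisfy $j-i\in\{-r,\dots,r\}^d$. We always assume $p\ge2r+2$ and use this representative of $j-i$.
- A *$k$-neighbor network* is a $\{0,1\}$-valued $\sigma$ in which every unit has exactly $k$ neighbors.

Let $(C_j(x))_{j\in I}$ be the Voronoï tessellation of the weight vector $x$. Up to a time change, the mean dynamics of the algorithm is

$$\dot x_i=\sum_j\sigma(i,j)\int_{C_j(x)}(\omega-x_i)\,d\omega. \tag{1}$$

The *product grid* $x_i=i$ is an equilibrium exactly when $\sum_j\sigma(i,j)(j-i)=0$ for all $i$. Let $J$ be the Jacobian of (1) at the grid. Translations give it $d$ zero eigenvalues. We call the equilibrium *stable* if all other eigenvalues have negative real part, and *unstable* if one has positive real part.

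The grid has distortion $d/12$. By Zador's theorem [18], its relative quantization defect tends to $\pi e/6-1\approx0.42$ when $p\to\infty$ and then $d\to\infty$ (the limit is given as 1 in [7]). For large $d$, we prove the following about the networks that stabilize this state.

1. A translation invariant $\sigma$ needs $cd^3$ neighbors on large tori, and $Cd^3\log d$ well-chosen neighbors suffice.
2. Any $\sigma$ of range $d^{o(1)}$ and constant total strength needs a unit with $(\frac19-o(1))d^2$ neighbors. Without the assumption on strengths, the bound is $(\frac1{36}-o(1))d^2$.
3. Some $k$-neighbor network of range 1 with $k=(\frac19+o(1))d^2$ stabilizes the grid for every even $p\ge4$.

The closest earlier work is [6], which computes the Jacobian of (1) and proves instability of planar grids that are very elongated or have no neighbors (see also [4, Theorem 10]). Fourier analysis of periodic maps goes back to Ritter and Schulten [13], and instabilities at short neighborhood range were studied in [5]. We know of no earlier bound on the number of neighbors in terms of the dimension.

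The constant $\frac19$ has a simple origin. By tilting the faces of the cells, a typical displacement of the weights is amplified by $d/6$. Averaging over $k$ neighbors cannot damp all displacements by a factor better than the Alon–Boppana value, about $2/\sqrt k$ [12]. The proofs must also deal with the fact that $J$ is not symmetric, and the construction must keep the grid an exact equilibrium.

## 1 The linearized S.O.M. at the product grid

Let $e_1,\dots,e_d$ be the canonical basis. For $u:I\to\mathbb C^d$ and $f:I\to\mathbb C$, set

$$\begin{aligned}
(Hu)_b(j)&:=\frac14\sum_\pm\big(u_b(j)+u_b(j\pm e_b)\big)+\frac1{12}\sum_{a\ne b}\sum_\pm\big(u_b(j)-u_b(j\pm e_a)\big),\\
\operatorname{div}u(j)&:=\frac12\sum_a\big(u_a(j+e_a)-u_a(j-e_a)\big),\\
Gf(i)&:=\sum_j\sigma(i,j)f(j)\,(j-i).
\end{aligned}$$

The matrices $\sigma$ and $M:=\operatorname{diag}(M_i)$ act on each coordinate of $u$ separately.

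**Lemma 1** *The Jacobian at the grid is*
$$J=\sigma H+G\operatorname{div}-M. \tag{2}$$

*Proof.* This is a case of the formula in [6]. Move the weights with velocity $u$. A point of the face between $j$ and $j'=j\pm e_a$ has the form $\omega=j\pm e_a/2+y$, with $y\perp e_a$. Differentiating the equation of the bisector gives the outward normal velocity
$$(\omega-j)\cdot u(j)-(\omega-j')\cdot u(j')=\pm\tfrac12\big(u_a(j)+u_a(j')\big)+y\cdot\big(u(j)-u(j')\big).$$
Faces of lower dimension contribute only at second order. The integral of this velocity over $\partial C_j$ is $\operatorname{div}u(j)$, and its integral against $\omega-j$ is $Hu(j)$. It remains to write $\omega-i=(\omega-j)+(j-i)$ in (1). ∎

We write $\mathrm i=\sqrt{-1}$ and, for $\theta\in\mathbb R^d$,
$$s_b:=\sin^2(\theta_b/2),\qquad s=s(\theta):=\sum_bs_b,\qquad t:=\min(1,\sqrt s),\qquad\sin\theta:=(\sin\theta_b)_b.$$
One has $|\sin\theta|\le2\sqrt s$, and $|\theta|\le\pi\sqrt s$ on $[-\pi,\pi]^d$.

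On the wave $e^{\mathrm i\theta\cdot j}U$, where $\theta\in\frac{2\pi}p\mathbb Z^d$ and $U\in\mathbb C^d$, the divergence is $\mathrm i\sin\theta\cdot U$ and $H$ acts as
$$H(\theta)=\operatorname{diag}\Big(1+\frac s3-\frac43s_b\Big)_{1\le b\le d}. \tag{3}$$
Thus $0\le H(\theta)\le\min(d,1+s/3)$ and $\|H(\theta)-1\|\le s$, while $\|\operatorname{div}\|\le\sqrt d$.

If $\sigma(i,j)=\sigma_0(j-i)$ and $\hat\sigma(\theta):=\sum_j\sigma_0(j)e^{\mathrm i\theta\cdot j}$, then the grid is an equilibrium and $J$ acts on this wave as
$$J(\theta)=\hat\sigma(\theta)H(\theta)+\nabla\hat\sigma(\theta)(\sin\theta)^{\mathsf T}-\hat\sigma(0). \tag{4}$$
When $\theta_d=0$, the vector $e_d$ is an eigenvector of $J(\theta)$ with eigenvalue
$$\hat\sigma(\theta)(1+s/3)-\hat\sigma(0). \tag{5}$$
For the $2d$ nearest neighbors, (5) equals $s(2d-11-4s)/3$. So this neighborhood already fails on large tori when $d\ge6$.

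Both of our constructions sample from one stabilizing kernel. Let $K$ be a random vector whose independent coordinates equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put
$$\psi(\theta):=\mathbb Ee^{\mathrm iK\cdot\theta}=\prod_b(1-s_b),\qquad T_0(\theta):=\psi(\theta)H(\theta)+\nabla\psi(\theta)(\sin\theta)^{\mathsf T}.$$

**Lemma 2** *For all $\theta\in\mathbb R^d$ and $U\in\mathbb C^d$,*
$$\operatorname{Re}\langle U,T_0(\theta)U\rangle\le(1-t^2/12)|U|^2\qquad\text{and}\qquad\|T_0(\theta)\|\le3de^{-s}.$$

*Proof.* The second bound follows from $\psi\le e^{-s}$ and $|\partial_b\psi|\le\frac12e^{1-s}$.

For the first, we may assume by continuity that all $s_b<1$. Set $\Theta:=\sum_b\tan^2(\theta_b/2)$ and $w_b:=s_b\tan(\theta_b/2)$. Then
$$\nabla\psi=-\psi\,(\tfrac12\sin\theta+w),\qquad\psi\le\frac1{1+\Theta},\qquad s\le\Theta,\qquad|w|^2\le\Theta.$$
With $\zeta:=\sin\theta\cdot U$, the rank one term contributes at most
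$$\psi\big(-\tfrac12|\zeta|^2+|\zeta|\,|w\cdot U|\big)\le\tfrac12\psi\,\Theta|U|^2.$$
Hence, for $|U|=1$,
$$\operatorname{Re}\langle U,T_0U\rangle\le\frac{1+\Theta/3+\Theta/2}{1+\Theta}\le1-\frac s{6(1+s)}\le1-\frac{t^2}{12}.\qquad∎$$

## 2 The cost of stability with translation invariant neighborhoods

The usual neighborhood functions depend only on $j-i$, and (4) is enough to treat them.

**Proposition 1** *There is a constant $C$ such that the following holds for all large $d$. Consider $\sigma(i,j)=\sigma_0(j-i)$, where $\sigma_0:\mathbb Z^d\to[0,1]$ is even and finitely supported, with $\sigma_0(0)=1$.*

*(a) If there are $k\le d^3/3000$ neighbors, then the grid is unstable for all large $p$.*

*(b) Some $\{0,1\}$-valued $\sigma_0$ of range 1, with $k\le Cd^3\log d$ neighbors, makes the grid stable for all $p\ge4$.*

The proof adapts the moment and sampling arguments used for abelian Cayley graphs (see [1]).

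*Proof.* (a) Let $\chi$ be the restriction of $\hat\sigma/\hat\sigma(0)$ to $\theta_d=0$. If (5) is positive somewhere, then by continuity the grid is unstable for all large $p$. Suppose instead that it is nowhere positive, so that $\chi\le3/s$.

All integrals and norms below refer to the uniform probability on $[-\pi,\pi]^{d-1}$. Put $\alpha:=(d-1)/2$, $\ell:=\lfloor d/12\rfloor$ and $q:=2\ell+1$. For $\lambda>0$, the mean of $e^{-\lambda s_b}$ is at most that of $(1+\lambda s_b)^{-1}$, which is $(1+\lambda)^{-1/2}$. Therefore
$$\int s^{-q}\le\frac1{\Gamma(q)}\int_0^\infty\frac{\lambda^{q-1}\,d\lambda}{(1+\lambda)^\alpha}=\frac{\Gamma(\alpha-q)}{\Gamma(\alpha)}\le(\alpha-q)^{-q}.$$

Now $\chi$ is the characteristic function of a symmetric lattice law with at most $k+1$ atoms. In particular $\int\chi^q\ge0$, so
$$\|\chi\|_{2\ell}\le\|\chi\|_q\le2^{1/q}\|\chi_+\|_q\le\frac{3\cdot2^{1/q}}{\alpha-q}.$$
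A sum of $\ell$ independent variables with this law takes at most $\binom{k+\ell}\ell$ values. By Parseval's identity and Cauchy–Schwarz,
$$\int\chi^{2\ell}\ge\binom{k+\ell}\ell^{-1}\ge\Big(\frac\ell{e(k+\ell)}\Big)^\ell.$$
Comparing the two bounds gives $k\ge(1-o(1))d^3/(972e)$, and $972e<3000$.

(b) Let $k$ be the least even integer above $C_0d^3\log d$. Draw independent copies $K_1,\dots,K_{k/2}$ of $K$, and let $\sigma_0$ be the indicator of $\{0,\pm K_1,\dots,\pm K_{k/2}\}$. With probability tending to 1, these $k+1$ points are distinct.

Set $w(\theta):=\frac2k\sum_l\cos(K_l\cdot\theta)-\psi(\theta)$. For unit vectors $v,v'$, the variable $K\cdot v$ has bounded sub-Gaussian norm, and $|K\cdot v'|\le\sqrt d$. Apply Hoeffding's inequality on a net of mesh $d^{-5}$ in $(\theta,v,v')$, which has $e^{O(d\log d)}$ points. The functions $w$, $\partial_vw$ and $\partial_v\partial_{v'}w$ have Lipschitz constants $O(d^{3/2})$. So, with probability tending to 1, one has everywhere
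$$|w|,\ |\partial_vw|\le\beta,\qquad|\partial_v\partial_{v'}w|\le\beta\sqrt d,\qquad\beta:=C_1\sqrt{d\log d/k},$$
where $C_1$ is absolute. Choose $C_0$ so that $\beta d\le1/24$.

By (4),
$$1+J(\theta)/k-T_0(\theta)=wH+\nabla w(\sin\theta)^{\mathsf T}+(H-1)/k.$$
For $s\ge1$, the right side has norm at most $1/24+o(1)$. For $s\le1$, its norm is $O(\beta\sqrt d+1/k)s=o(1)s$, because $w(0)=0$ and $\nabla w(0)=0$. Lemma 2 then shows that $J(\theta)$ has negative definite Hermitian part at every nonzero frequency. Finally, $J(0)=0$. ∎

## 3 A lower bound for general neighborhoods

**Proposition 2** *Fix $\varepsilon>0$ and a sequence of ranges $r=d^{o(1)}$. For all large $d$, let $p\ge2r+2$ and let $\sigma$ have range $r$ and at most $k$ neighbors per unit. Then $J$ has an eigenvalue with positive real part in each of the following cases:*

*(a) $M_i$ does not depend on $i$, and $k\le(1-\varepsilon)d^2/9$;*

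*(b) $k\le(1-\varepsilon)d^2/36$.*

From now on, $\tau$ is the trace divided by the dimension and $\|A\|_q:=\tau(|A|^q)^{1/q}$. The operator norm is still written $\|A\|$.

We use Macaev's theorem [8]: for $1<q<\infty$, taking the strictly upper triangular part of a matrix is bounded for $\|\cdot\|_q$, uniformly in the dimension. The next lemma follows Kahan's treatment of nearly Hermitian matrices [10].

**Lemma 3** *Let $S$ be Hermitian and $1<q<\infty$. If $S+E$ has no eigenvalue with positive real part, then $S\le F$ for some Hermitian $F$ with $\|F\|_q\le C_q\|E\|_q$.*

*Proof.* In a Schur basis, $S+E=\Lambda+U$ with $\Lambda$ diagonal and $U$ strictly upper triangular. Then $U$ is the strictly upper triangular part of $E-E^*$, so $\|U\|_q=O_q(\|E\|_q)$. The Hermitian part of $\Lambda$ is nonpositive. We can therefore take for $F$ the Hermitian part of $U-E$. ∎

We also need a moment form of the Alon–Boppana bound. Related bounds for irregular or weighted graphs appear in [9, 14].

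**Lemma 4** *Let $P$ be a symmetric stochastic $n\times n$ matrix with at most $N$ nonzero entries per row. If $\mathrm{Cat}_\ell$ is the $\ell$-th Catalan number, then*
$$\tau(P^{2\ell})\ge\mathrm{Cat}_\ell\,N^{-\ell}\big(1-\ell^2\|P\|_1\big)_+^2.$$

*Proof.* Fix one of the $\mathrm{Cat}_\ell$ rooted plane trees with $\ell$ edges. For a map $f$ from its vertices to $\{1,\dots,n\}$, let $w(f)$ be the product of the entries of $P$ along the edges. The numbers $w(f)/n$ form a probability law with at most $nN^\ell$ atoms.

Under this law, two vertices at distance $h\ge1$ have the same image with probability $\tau(P^h)\le\|P\|_1$. There are at most $\ell^2$ pairs of vertices, so Cauchy–Schwarz gives
$$\frac1n\sum_{f\text{ injective}}w(f)^2\ge N^{-\ell}\big(1-\ell^2\|P\|_1\big)_+^2.$$
Walking around the embedded tree gives a closed walk of length $2\ell$ and weight $w(f)^2$. For injective $f$, this walk determines both the tree and $f$. Summing over trees proves the claim. ∎

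*Proof of Proposition 2.* Suppose $J$ has no eigenvalue with positive real part. Put $N:=k+1\le d^2$, and fix an odd integer $q=2\ell+1\ge3$. The estimates below hold as $d\to\infty$, uniformly in $p$ and $\sigma$. Write
$$J=\Big(\frac d6\sigma-M\Big)+E,\qquad E:=\sigma\Big(H-\frac d6\Big)+G\operatorname{div}.$$

*Step 1: $\|E\|_q=o(d)\|\sigma\|_q$.* For a uniformly chosen frequency, the $s_b$ are independent, lie in $[0,1]$ and have mean $\frac12$. By (3) and Hoeffding's inequality, the eigenvalues of $H-d/6$ have modulus at most $2d^{2/3}$, apart from a fraction at most $2e^{-2d^{1/3}}$. All have modulus at most $d$. Since $\|\sigma\|\le N\le d^2$ and $\|\sigma\|_q\ge\tau(\sigma)=1$,
$$\|\sigma(H-d/6)\|_q\le2d^{2/3}\|\sigma\|_q+d^3\big(2e^{-2d^{1/3}}\big)^{1/q}=o(d)\|\sigma\|_q.$$

Next let $G_b$ be the $b$-th component of $G$. Expand the function $h\mapsto h\mathbf 1_{|h|\le r}$ on $\mathbb Z/p\mathbb Z$ as $\sum_\xi g_\xi e^{\mathrm i\xi h}$. Cauchy–Schwarz and Parseval give $\sum_\xi|g_\xi|\le\sqrt{2r^3}$. If $U_\xi$ denotes multiplication by $e^{\mathrm i\xi j_b}$, then
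$$G_b=\sum_\xi g_\xi\,U_\xi^*\sigma U_\xi.$$
Hence $\|G_b\|_q\le\sqrt{2r^3}\,\|\sigma\|_q$, and
$$\|G^*G\|_{q/2}\le\sum_b\|G_b\|_q^2\le2r^3d\,\|\sigma\|_q^2.$$
The matrix $G^*G$ has size $n$, whereas $G\operatorname{div}$ has size $nd$. The change of normalization gains a factor $d^{-1/q}$:
$$\|G\operatorname{div}\|_q\le d^{-1/q}\,\|\operatorname{div}\|\,\|G^*G\|_{q/2}^{1/2}\le\sqrt{2r^3}\,d^{1-1/q}\|\sigma\|_q=o(d)\|\sigma\|_q.$$

*Step 2: an upper bound on $\|\sigma\|_q$.* Lemma 3 gives $\frac d6\sigma\le M+F$ with $\|F\|_q=o(d)\|\sigma\|_q$. Let $\sigma_+$ be the positive spectral part of $\sigma$. By monotonicity of eigenvalues,
$$\frac d6\|\sigma_+\|_q\le\|M\|_q+o(d)\|\sigma\|_q.$$
The entries of $\sigma$ are nonnegative, so $\tau(\sigma^q)\ge0$. As $q$ is odd, this implies $\|\sigma\|_q\le2^{1/q}\|\sigma_+\|_q$. The error term can thus be absorbed:
$$\|\sigma\|_q\le(1+o(1))\,2^{1/q}\,\frac6d\,\|M\|_q. \tag{6}$$

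*Step 3: lower bounds on $\|\sigma\|_q$.* By Cauchy–Schwarz, $(\sigma^2)_{ii}\ge M_i^2/N$. Jensen's inequality then gives $\|\sigma\|_q\ge\|M\|_q/\sqrt N$. With (6),
$$N\ge(1-o(1))\,4^{-1/q}\,d^2/36.$$
For $q$ large enough, this excludes case (b).

If $M$ is constant, apply Lemma 4 to $P:=\sigma/M$. By (6),
$$\|P\|_1\le\|P\|_{2\ell}\le\|P\|_q\le(1+o(1))\,2^{1/q}\,6/d.$$
It follows that
$$N\ge(1-o(1))\,4^{-1/q}\,\mathrm{Cat}_\ell^{1/\ell}\,d^2/36.$$
Since $\mathrm{Cat}_\ell^{1/\ell}\to4$, a large enough $q$ excludes case (a). ∎

## 4 About the sharpness of the constant 1/9

**Proposition 3** *Let $0<\varepsilon\le1$. For all large $d$, there is a $k$-neighbor network of range 1 on $\mathbb Z^d$, invariant under $2\mathbb Z^d$, with*
$$k\le(1+2\varepsilon)\,d^2/9,$$
*whose reduction modulo $p$ makes the grid a stable equilibrium for every even $p\ge4$.*

In this section, constants may depend on $\varepsilon$ but not on $d$ or $p$.

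### 4.1 The network

Put $Q:=\lceil8/\varepsilon\rceil$, and let $m=2^R$ be the power of two in $(d^2/(18Q),\,d^2/(9Q)]$. Let $L$ be the least multiple of 4 such that $k:=Lm\ge(1+\varepsilon)d^2/9$. Then $8\le Q\le L\le4Q+4$, the stated bound on $k$ holds, and
$$\gamma:=\frac d3\,\frac{\sqrt{(L+1)m}}k\le\sqrt{\frac{1+\varepsilon/8}{1+\varepsilon}}<1.$$
Fix $\delta=\delta(\varepsilon)>0$ such that $\gamma(1+3\delta)\le1-\delta$.

Split the coordinates into $R$ blocks $B$ of size $\lfloor d/R\rfloor$ or $\lceil d/R\rceil$. The *color* of $j\in\mathbb Z^d$ is
$$\varphi(j):=\Big(\sum_{b\in B}j_b\bmod2\Big)_B\in\mathbb F_2^R.$$
Note that $\varphi(K)$ is uniform on the $m$ colors.

A *bundle* of even size $L'\ge4$ and color $g$ is drawn in two stages.

1. Choose uniformly an $L'\times d$ matrix of zeros and ones whose rows all have color $g$ and whose columns all have even sum.
2. In each column independently, choose half of the ones uniformly and change them to $-1$.

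The resulting rows $K_1,\dots,K_{L'}$ satisfy $\sum_lK_l=0$. In the first stage, any $L'-1$ rows are independent and uniform among the binary vectors of color $g$. Given that stage, the signs in a single row are independent and fair. So each $K_l$ has the law of $K$ conditioned on $\varphi(K)=g$.

Order the colors, and draw independent bundles as follows.

- For $c<c'$, take a bundle of size $L$ and color $c+c'$. Link every unit $i$ of color $c$ with the units $i+K_l$.
- For each $c$, take a bundle of size $L/2$ and color 0. Link every unit $i$ of color $c$ with the units $i\pm K_l$.

With probability $1-O(m^32^{-d})$, the rows of each bundle are nonzero and distinct modulo 2. Every unit then has exactly $L$ neighbors of each color, and the displacements to these $L$ neighbors sum to zero. We obtain a $k$-neighbor network for which the grid is an equilibrium.

Pairing every link with its opposite would also give an equilibrium, but would double the variance below at some frequencies. Bundles avoid this loss.

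Call $\theta\in[-\pi,\pi]^d$ *reduced* if $\sum_{b\in B}s_b\le|B|/2$ for every block $B$.

**Lemma 5** *For large $d$, every reduced $\theta$ and every bundle of size $L$, the sum $\sum_le^{\mathrm iK_l\cdot\theta}$ has variance at most $L+1$.*

*Proof.* Let $\eta$ be uniform among the vectors of even weight $|\eta|$ in $\{0,1\}^L$. The first stage amounts to drawing independent columns with this law, and conditioning their sum modulo 2 in each block $B$ to be $g_B(1,\dots,1)$.

The characters of the group of even vectors are $(-1)^{\sum_{l\in A}\eta_l}$, where $A\subset\{1,\dots,L\}$ is taken up to complement. Two signs in a column of weight $|\eta|$ have correlation $-1/(|\eta|-1)$. Expanding the conditioning in characters therefore gives
$$\mathbb Ee^{\mathrm i(K_1-K_2)\cdot\theta}=\prod_B\sum_A(-1)^{g_B|A|}\prod_{b\in B}f_A(\theta_b),$$
where
$$f_A(\theta_b):=\mathbb E\Big[\Big(\cos^{\eta_1+\eta_2}\theta_b-\frac{\eta_1\eta_2\sin^2\theta_b}{|\eta|-1}\Big)(-1)^{\sum_{l\in A}\eta_l}\Big].$$

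The cosine term contributes $(1-s_b)^2$ for $A=\emptyset$, $s_b(1-s_b)$ for $A=\{1\}$ or $\{2\}$, $s_b^2$ for $A=\{1,2\}$, and 0 for the other characters. The sine term contributes at most $\kappa$ in modulus, where
$$\kappa:=\mathbb E\frac{\eta_1\eta_2}{|\eta|-1}=\frac{\mathbb E|\eta|}{L(L-1)}=\frac1{2(L-1)}\le\frac1{14}.$$

For a nontrivial character we thus have $|f_A|\le s_b+\kappa$. Since $\theta$ is reduced, the arithmetic-geometric mean inequality gives $\prod_{b\in B}|f_A|\le(4/7)^{|B|}$. These characters contribute $o(1)$ in total.

For the trivial character, $-\kappa\le f_\emptyset\le(1-s_b)^2$. A positive product of such factors has either no negative factor or at least two. Hence
$$\mathbb Ee^{\mathrm i(K_1-K_2)\cdot\theta}\le\psi^2+\kappa^2+o(1).$$
Moreover,
$$\mathbb Ee^{\mathrm iK_1\cdot\theta}=\prod_B\Big(\prod_{b\in B}(1-s_b)+(-1)^{g_B}\prod_{b\in B}s_b\Big)=\psi+o(1).$$
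The rows are exchangeable, so the variance is at most $L+L(L-1)\kappa^2+o(1)\le L+1$. ∎

### 4.2 The fluctuations of the network

Let $y$ run over the $m$ vectors of $\{0,1\}^d$ that are constant on blocks, and put $\theta^y:=\theta+\pi y$. The waves of frequencies $\theta^y$ span the space
$$\mathcal V_\theta:=\{j\mapsto e^{\mathrm i\theta\cdot j}f(\varphi(j))\},$$
which we identify with $\mathbb C^m$ through $f$. For even $p$, the space $\mathbb C^I$ is an orthogonal sum of such spaces. Each has a reduced representative $\theta$, since adding $\pi$ to $\theta_b$ changes $s_b$ into $1-s_b$.

On $\mathcal V_\theta$, the operator $(\sigma-1)/k$ is the Hermitian matrix
$$P(\theta)_{cc'}:=\frac1k\sum_he^{\mathrm ih\cdot\theta},$$
where $h$ runs over the $L$ displacements from color $c$ to color $c'$. Likewise $G_b/k$ acts as $-\mathrm i\partial_bP(\theta)$.

These matrices are defined for all real $\theta$. We have
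$$\mathbb EP(\theta)_{cc'}=\mathbb E\big[e^{\mathrm iK\cdot\theta}\mathbf 1_{\varphi(K)=c+c'}\big],$$
so $\mathbb EP(\theta)$ is diagonal in the basis of waves, with eigenvalues $\psi(\theta^y)$. Let
$$W(\theta):=P(\theta)-\mathbb EP(\theta),$$
and let $D=D(\theta)$ be diagonal in the basis of waves with eigenvalues $s(\theta^y)/3$. Each entry of $P$ involves exactly $L$ displacements, whose sum is zero. Therefore
$$W(0)=0,\qquad\nabla W(0)=0. \tag{7}$$

We use two known facts about a Hermitian $m\times m$ matrix $Y$ whose entries on and above the diagonal are independent and centered.

**(F1)** If the entries have sub-Gaussian norms at most $\beta$, then $\|Y\|\le C\beta\sqrt m$ with probability at least $1-Ce^{-m}$. This is [17, Theorem 4.4.5], applied to the real and imaginary parts of the triangular halves.

**(F2)** Suppose the entries are bounded by $\beta/\sqrt m$. Let $S$ be Hermitian and $Z$ positive definite, both deterministic. For fixed $\beta,\delta>0$ and large $m$,
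$$\|S+Y\|\le\max_\pm\lambda_{\max}\big(Z^{-1}\pm S+\mathbb E[YZY]\big)+\delta$$
with probability at least $1-e^{-c(\beta,\delta)m}$.

To obtain (F2), note that Brailovskaya and van Handel [3, §2.3.2] bound $\mathbb E\|S+Y\|$ by the norm of the associated free model plus $O_\beta(m^{-1/6}\log m)$. By Lehner's formula ([11]; see [2, Lemma 2.4]), that norm is at most the displayed maximum. The tail bound is Talagrand's inequality for convex Lipschitz functions of bounded independent variables ([15]; see [16, Theorem 2.1.13]).

**Lemma 6** *With probability tending to 1, the following bounds hold simultaneously.*

*(a) For all $\theta\in\mathbb R^d$ and all unit vectors $v,v'\in\mathbb R^d$,*
$$\|W\|\le C/d,\qquad\|\partial_vW\|\le C/d,\qquad\|\partial_v\partial_{v'}W\|\le C/\sqrt d.$$

*(b) For all reduced $\theta$, one has $D^{1/2}WD^{1/2}\le1-\delta$.*

*Proof.* (a) The variables $K_l\cdot v$ have bounded sub-Gaussian norms, and $|K_l\cdot v'|\le\sqrt d$. So the entries of the three matrices have sub-Gaussian norms $O(1/k)$, $O(1/k)$ and $O(\sqrt d/k)$. Since $\sqrt m/k=O(1/d)$, (F1) gives the bounds at any fixed $(\theta,v,v')$.

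Take a union bound over a net of mesh $d^{-5}$. It has $e^{O(d\log d)}$ points, whereas $m$ is of order $d^2$. The Lipschitz constants are $O(d^{3/2})$, so the bounds extend to all points.

(b) Fix a reduced $\theta$, and set $Y:=dW/(3\gamma)$ and $\Delta:=6D/d$. The entries of $Y$ are $O(m^{-1/2})$. By Lemma 5, those off the diagonal have variance at most $1/m$.

We have $0\le\Delta\le2$. The eigenvalues of $\Delta-1$ are
$$\frac1d\sum_B\pm\sum_{b\in B}(2s_b-1),$$
with each choice of block signs occurring once. Hence $\tau((\Delta-1)^2)\le\sum_B|B|^2/d^2=O(1/R)=o(1)$.

Define
$$S:=2-\frac2{\max(1,\Delta)},\qquad Z:=(1+\delta-S)^{-1}.$$
Then $0\le S\le\min(1,2|\Delta-1|)$ and $0<Z\le1+S/\delta$. So $\|Z\|=O(1)$ and $\tau(Z)\le1+o(1)$.

In the basis of colors, the diagonal entries of $\mathbb E[YZY]$ are
$$\sum_{c'}\mathbb E|Y_{cc'}|^2Z_{c'c'}\le\tau(Z)+O(1/m).$$
Its off-diagonal entries are $\mathbb E[Y_{cc'}^2]Z_{c'c}$, and they form a matrix of Hilbert–Schmidt norm at most $\|Z\|/\sqrt m$. Consequently
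$$Z^{-1}\pm S+\mathbb E[YZY]\le2+\delta+o(1).$$

Apply (F2) on a net of mesh $d^{-5}$ in the set of reduced frequencies. As $S+Y$ has Lipschitz constant $O(d^{3/2})$, we get $\|S+Y\|\le2+3\delta$ on the whole set, with probability tending to 1. Then $Y\le2/\max(1,\Delta)+3\delta$, and
$$D^{1/2}WD^{1/2}=\frac\gamma2\,\Delta^{1/2}Y\Delta^{1/2}\le\gamma(1+3\delta)\le1-\delta.\qquad∎$$

### 4.3 Proof of Proposition 3

Fix a $k$-neighbor network as above for which the conclusions of Lemma 6 hold. On $\mathcal V_\theta\otimes\mathbb C^d$, with $\theta$ reduced, (2) reads
$$T:=1+J/k=T_0+WH+\Gamma\operatorname{div}+(H-1)/k. \tag{8}$$
Here $T_0$ acts on the wave $\theta^y$ as $T_0(\theta^y)$, and $\Gamma:=(-\mathrm i\partial_bW)_b$.

Call a wave *slow* if $s(\theta^y)<(\log d)^2$, and *fast* otherwise. For $y\ne0$ we have $s(\theta^y)\ge\lfloor d/R\rfloor/2$, so only the wave $\theta$ can be slow. On fast waves, Lemma 2 gives $\|T_0\|\le1/d$.

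If $\theta=0$, then by (7) the operator $T$ is the identity on translations and has norm $O(1/d)$ on the other waves. It remains to take $\theta\ne0$ and prove that
$$Tu=zu,\quad\operatorname{Re}z\ge1\quad\Longrightarrow\quad u=0.$$

Our bound on $\Gamma\operatorname{div}$ is only $O(1)$, so we use a decomposition in which this term is nearly triangular. Let $\mathcal E\subset\mathbb C^d$ be spanned by the $R$ real vectors $(\mathbf 1_{b\in B}\sin\theta_b)_b$. It contains every $\sin\theta^y$. Write $u=u_0+u_1+u_2$ along the orthogonal spaces
$$X_0:=\text{slow}\otimes\mathbb C^d,\qquad X_1:=\text{fast}\otimes\mathcal E,\qquad X_2:=\text{fast}\otimes\mathcal E^\perp,$$
with projections $\Pi_0,\Pi_1,\Pi_2$. The space $X_0$ may be zero. The divergence vanishes on $X_2$. Put
$$\rho:=t|u_0|+|u_1|+|u_2|,$$
and write $\lesssim$ for inequality up to a factor $C(\log d)^C$.

By Lemma 6(a) and $\dim\mathcal E\le R=O(\log d)$,
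$$\|W\|\lesssim1/d,\qquad\|\Gamma\|\lesssim1/\sqrt d,\qquad\|\Pi_1\Gamma\|\lesssim1/d.$$
Also $\|H-D\|\le1$ by (3), and the definition of a slow wave gives
$$|Hu_0|\lesssim|u_0|,\qquad|(H-1)u_0|\lesssim t^2|u_0|,\qquad|\operatorname{div}u_0|\lesssim t|u_0|.$$

If $\theta$ is slow, then $|\theta|\lesssim t$. Taylor's formula, (7) and Lemma 6(a) then give
$$\|W\|\lesssim\min\big(t/d,\ t^2/\sqrt d\big),\qquad\|\Pi_0\Gamma\|\le2\sup_{|v|=1}\|\partial_vW\|\lesssim t/\sqrt d. \tag{9}$$
The bound on $\Pi_0\Gamma$ uses that $X_0$ involves a single wave.

*The fast components.* Let $W_f$ be the compression of $W$ to the fast waves. On these waves,
$$(z-W_fD)^{-1}=z^{-1}\Big(1+W_fD^{1/2}\big(z-D^{1/2}W_fD^{1/2}\big)^{-1}D^{1/2}\Big).$$
By Lemma 6, this inverse exists and has norm at most $1+\|W\|\,\|D\|/\delta=O(1)$.

Put $u':=u_1+u_2$. Both $T_0$ and $H$ preserve each wave, while $W$ and $D$ act trivially on the factor $\mathbb C^d$. Projecting (8) on $X_\alpha$, for $\alpha=1,2$, therefore gives
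$$(z-W_fD)u_\alpha=\Pi_\alpha\Big[\Big(T_0+W(H-D)+\frac{H-1}k\Big)u'+WHu_0+\Gamma\operatorname{div}u_0+\Gamma\operatorname{div}u_1\Big].$$
The first three terms in the bracket have norms $\lesssim|u'|/d$, $t|u_0|/d$ and $t|u_0|/\sqrt d$ respectively. The projection of the last has norm $\lesssim|u_1|/\sqrt d$ if $\alpha=1$, and $\lesssim|u_1|$ if $\alpha=2$. Taking $\alpha=1$ and then $\alpha=2$, we obtain
$$|u_1|\lesssim\rho/\sqrt d,\qquad|u_2|\lesssim|u_1|+\rho/\sqrt d\lesssim\rho/\sqrt d. \tag{10}$$

*The slow component.* If $X_0\ne0$, then
$$(z-T_0(\theta))u_0=\Pi_0\Big[\Big(WH+\Gamma\operatorname{div}+\frac{H-1}k\Big)u_0+WHu'+\Gamma\operatorname{div}u_1\Big].$$
Lemma 2 bounds the left side from below, and (9) bounds the right side from above:
$$\frac{t^2}{12}|u_0|\lesssim\frac{t^2}{\sqrt d}|u_0|+t\big(|u_1|+|u_2|\big).$$
Since $t>0$, we may divide by $t$ and use (10) to get $t|u_0|\lesssim\rho/\sqrt d$.

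Altogether $\rho\le C(\log d)^Cd^{-1/2}\rho$. For large $d$ this forces $\rho=0$, uniformly in $\theta$ and $p$. Hence $u=0$. ∎

## 5 Conclusion

On tori of even side, the stabilization described in [7] can be achieved with $(\frac19+o(1))d^2$ of the $3^d-1$ surrounding units, and no $k$-neighbor network of range $d^{o(1)}$ achieves it with a smaller leading constant. On large tori, translation invariance raises the exponent from 2 to 3.

Three questions remain open here. A factor $\log d$ separates the two bounds of Proposition 1. For unequal total strengths, the best constant is only located between $\frac1{36}$ and $\frac19$. Finally, both constructions are periodic, and we make no claim of stability on a cube with edges.
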